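# An Inertial Penalization Scheme with Constant Step Size and Its Linear Convergence for Piecewise Linear-Quadratic Penalties under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a composite convex objective on a Hilbert space over the minimizers of a smooth convex function $g$, which is accessed only through its gradient. We study an inertial proximal-gradient penalization scheme with a constant step size. Suppose that $g$ is piecewise linear-quadratic (with finitely many pieces and a closed range condition), that the optimality system satisfies an error bound, and that the multipliers form a nonempty finite-dimensional polyhedron. Then the iterates, the objective values and the multiplier estimates converge linearly. For such $g$, the last two hypotheses hold for every smooth strongly convex objective and, in finite dimensions, for every solvable problem with a piecewise linear-quadratic objective. The scheme needs no inner loop, no restart and no knowledge of the pieces. For more general $g$, we prove weak convergence under a flatness inequality and a bound on the conjugate of $g$ along one multiplier. Examples show that neither the flatness inequality nor the finiteness of the number of pieces can be dropped.

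**Keywords** Proximal-gradient algorithm · Inertial algorithm · Penalization · Bilevel optimization · Linear convergence

**Mathematics Subject Classification** 47H05 · 65K05 · 90C25

## 1 Introduction and Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The functions $h,g:\mathcal H\to\mathbb R$ are convex, and their gradients are Lipschitz continuous with constants $L_h,L_g>0$. We study the bilevel problem
$$\min\{F(x):=f(x)+h(x)\;:\;x\in C:=\arg\min g\}.\tag{1}$$
Its solution set $\mathcal S$ is assumed nonempty and its optimal value $F_*$ finite. We normalize $\min g=0$.

Following Attouch and Czarnecki [1], one can approach (1) by making a single step on $F+\beta_ng$ at iteration $n$ and letting $\beta_n\to+\infty$ (see [2, 17, 18]). Boţ, Csetnek and Nimana [6] introduced the inertial scheme
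$$x_{n+1}=\operatorname{prox}_{\lambda_nf}\big(x_n+\alpha(x_n-x_{n-1})-\lambda_n\nabla h(x_n)-\lambda_n\beta_n\nabla g(x_n)\big)\tag{2}$$
and proved weak convergence of its iterates and convergence of the objective values. Their hypotheses include $\{\lambda_n\}\in\ell^2\setminus\ell^1$, boundedness of $\{\lambda_n\beta_n\}$, and the Attouch–Czarnecki condition
$$\sum_n\lambda_n\beta_n\big[g^*(p/\beta_n)-\sigma_C(p/\beta_n)\big]<+\infty\qquad\forall p\in\operatorname{ran}N_C.\tag{3}$$
Inertia was added in the hope of faster convergence. However, under these hypotheses (2) never converges linearly when the constraint is active (Remark 2).

Later work obtained polynomial rates. Let $g$ have quadratic growth and let $\beta_n\sim n^\delta$ with $1<\delta<2$. Then Nesterov's momentum gives weak convergence, with errors $o(n^{-2})$ in $g$ and $o(n^{\delta-2})$ in $F$; see [5], which refines [15]. If $h$ is strongly convex, a penalty parameter tuned to the accuracy $\epsilon$ requires $\tilde O(\epsilon^{-1/4})$ iterations [22]. Root-finding methods also come with polynomial bounds [26]. Exact penalization gives linear rates for strongly convex objectives when $g$ has weak sharp minima [8, 21], but no nonconstant smooth $g$ has this property.

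We show that a suitable use of inertia makes penalization converge linearly for a large class of smooth $g$. The scheme is the following.

**Algorithm 1** *Initialization:* Choose $\lambda,\beta>0$ with $\lambda(L_h+2\beta L_g)<1$, and $x_0=s_0\in\mathcal H$.

*Iterative step:* For $n\ge0$ set
$$\begin{aligned}
z_n&:=\frac{ns_n+x_n}{n+1},\qquad p_n:=(n+1)\beta\,\nabla g(z_n),\\
x_{n+1}&:=\operatorname{prox}_{\lambda f}\Big(x_n-\lambda\big(\nabla h(x_n)+\beta\nabla g(x_n)+p_n+e_n\big)\Big),\\
s_{n+1}&:=\frac{ns_n+x_{n+1}}{n+1}.
\end{aligned}$$

The vectors $e_n$ represent errors and vanish in the exact method. For $n\ge1$ we have $s_n=\frac1n\sum_{k=1}^nx_k$, and both points at which gradients are evaluated are inertial extrapolations:
$$z_n=s_n+\tfrac{n-1}{n+1}(s_n-s_{n-1}),\qquad x_n=s_n+(n-1)(s_n-s_{n-1}).$$
The bracket in (3) is at least $\|p\|^2/(2L_g\beta_n^2)$. Hence, for our parameters $\lambda_n=\lambda$ and $\beta_n=(n+1)\beta$, the series (3) diverges whenever $p\ne0$. So does its accelerated counterpart in [5].

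The closest earlier work is that of Malitsky [13], on which the form of Algorithm 1 is based. For $\mathcal H=\mathbb R^d$, $h=0$ and a least-squares function $g$, he showed that the scheme without the term $\beta\nabla g(x_n)$ is both a variant of Tseng's accelerated method [25] and a rewriting of the Chambolle–Pock method [7]. When a multiplier exists, he proved convergence of the iterates and the rates in Theorem 1(iii) below. Similar rates for explicitly given constraints appear in [11, 24]. Primal-dual methods are known to converge linearly on piecewise linear-quadratic problems [10], so the least-squares case of our main theorem is essentially known. The reduction to a primal-dual method, however, relies on $\nabla g$ being affine.

Our main result, Theorem 2, concerns penalties of the form
$$g(x)=\tfrac12\|Bx-b\|^2+\ell(Ax).\tag{4}$$
Here $B$ is a bounded linear operator into a Hilbert space and has closed range, $A:\mathcal H\to\mathbb R^m$ is bounded and linear, and $\ell$ is convex, differentiable and piecewise linear-quadratic. This class contains the Huber and squared hinge losses, and the quadratic penalty of any finite system of linear inequalities, consistent or not. The algorithm does not need to know the representation (4).

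Under an error bound for the optimality system and polyhedrality of the multiplier set, we prove that $x_n$, $F(x_n)$ and $p_n$ converge linearly. Corollary 1 verifies these two hypotheses for smooth strongly convex objectives and, in finite dimensions, for piecewise linear-quadratic ones. Neither uniqueness of the solution nor strict complementarity is required. Corollary 2 treats a class of nonsmooth lower-level problems in finite dimensions. To our knowledge, no single-loop penalization scheme was known to converge linearly, with an active constraint, for smooth penalties beyond least squares.

The proof has two stages. Theorem 1 establishes weak convergence for a wider class of penalties, described in Assumption 1. For penalties (4), the rescaled error $n(s_n-x^*)$, where $x^*$ is the weak limit, then eventually obeys an autonomous recursion in which it acts as a dual variable. We analyze this recursion with error bounds, in the tradition of Robinson [19] and Luo and Tseng [12].

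We end this section with notation and standard facts. We write $g^*$ for the conjugate of $g$, and $\sigma_C$, $N_C$, $P_C$ for the support function, normal cone and projection of $C$. *Linear convergence* means that the error is $O(\rho^n)$ for some $\rho\in(0,1)$. If $q$ is convex with $L$-Lipschitz gradient, then [4, Theorem 18.15] gives, for all $y,y^+,w$,
$$q(y^+)-q(y)\le\langle\nabla q(w),y^+-y\rangle+\frac L2\|y^+-w\|^2-\frac1{2L}\|\nabla q(w)-\nabla q(y)\|^2.\tag{5}$$
In particular, $\|\nabla g\|^2\le2L_g\,g$.

For $u\in\mathcal S$, the set of *multipliers* is $\Lambda:=N_C(u)\cap(-\partial F(u))$. It does not depend on $u$. Indeed, if $p\in\Lambda$ and $u'\in\mathcal S$, then $0=F(u')-F(u)\ge-\langle p,u'-u\rangle\ge0$. Thus $\langle p,u'\rangle=\langle p,u\rangle=\sigma_C(p)$, and $p$ is also a multiplier at $u'$. For $p\in\Lambda$ we put
$$G_p(x):=F(x)-F_*+\langle p,x-u\rangle\ \ge0 .$$

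A *polyhedron* is a finite intersection of closed half-spaces. A *finite-dimensional polyhedron* is a polyhedron of a finite-dimensional affine subspace. A function on $\mathbb R^m$ is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. For proper convex PLQ functions, subdifferentials are polyhedra and the sum rule needs no qualification. Moreover, their proximal maps are piecewise affine and their Moreau envelopes are PLQ [20, 10.21, 10.22, 12.30].

We call a map between Hilbert spaces *piecewise affine* if its domain is covered by finitely many polyhedra, on each of which it agrees with a continuous affine map having closed range. Closedness of the range is preserved under finite-rank perturbations. For $g$ as in (4), the map $\nabla g$ is therefore piecewise affine, since its linear parts differ from $B^*B$ by operators of finite rank.

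## 2 Technical Lemmas

Weak convergence will be proved under the first of the following two sets of hypotheses, and linear convergence under the second.

**Assumption 1**

(I) Some $p\in\Lambda$ satisfies $\limsup_{t\to+\infty}t^2\big[g^*(p/t)-\sigma_C(p/t)\big]<+\infty$.

(II) There are $K\ge0$ and $\nu>0$ such that
$$\langle\nabla g(x),x-u\rangle\ge2g(x)-Kg(x)^{1+\nu}\qquad\forall x\in\mathcal H,\ u\in\mathcal S.$$

(III) $\sum_n\|e_n\|<+\infty$.

**Assumption 2**

(I) The function $g$ has the form (4).

(II) The set $\Lambda$ is a nonempty finite-dimensional polyhedron, for instance a singleton.

(III) For every $R>0$ there are $\eta,\kappa>0$ with the following property. If $w\in N_C(x)$, $-w'\in\partial F(x')$, $\|x\|+\|w\|\le R$ and $\varepsilon:=\|x-x'\|+\|w-w'\|\le\eta$, then
$$\operatorname{dist}(x,\mathcal S)+\operatorname{dist}(w,\Lambda)\le\kappa\varepsilon.$$

(IV) The errors $e_n$ converge linearly to $0$.

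*Remark 1* (a) The bound in Assumption 1(I) holds for every $p\in\Lambda$ if $g$ has local quadratic growth. By this we mean that there are $a,\delta>0$ with $\operatorname{dist}^2(x,C)\le a\,g(x)$ whenever $g(x)\le\delta$.

Indeed, for $u\in\mathcal S$ and $g(x)\le\delta$ we have $\langle p,x-u\rangle\le\|p\|\sqrt{a\,g(x)}$. If $g(x)>\delta$, we apply this at the point $u+\frac{\delta}{g(x)}(x-u)$ and get $\langle p,x-u\rangle\le\|p\|\sqrt{a/\delta}\,g(x)$. Hence, for large $t$,
$$g^*(p/t)-\sigma_C(p/t)=\sup_x\big\{t^{-1}\langle p,x-u\rangle-g(x)\big\}\le\frac{a\|p\|^2}{4t^2}.$$

(b) Assumption 1(II) is a perturbed form of the flatness condition used for Nesterov's dynamics in [3, 23]. It holds with $K=0$ if $\sqrt g$ is convex. An example is $g=\frac12\sum_{i=1}^m\operatorname{dist}^2(A_i\,\cdot\,,C_i)$ for a consistent system $A_ix\in C_i$ with arbitrary closed convex sets $C_i$.

(c) Assumption 2(III) is a metric subregularity property of the optimality system, of the kind used to obtain linear rates for splitting methods [10]. It depends on $g$ only through $C$.

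The next three lemmas construct a Lyapunov sequence. We set
$$c:=\tfrac12\big(\lambda^{-1}-L_h-2\beta L_g\big)>0,\qquad Q_n:=n^2\beta\,g(s_n),$$
and, for $u\in\mathcal S$ and $p\in\Lambda$,
$$\Gamma_n(u,p):=\frac1{2\lambda}\|x_n-u\|^2+Q_n-n\langle p,s_n-u\rangle,$$
$$\Delta_n:=G_p(x_{n+1})+\beta g(x_{n+1})+c\|x_{n+1}-x_n\|^2 .$$

**Lemma 1** *For all $u\in\mathcal S$, $p\in\Lambda$ and $n\ge0$,*
$$\frac{\|x_{n+1}-u\|^2-\|x_n-u\|^2}{2\lambda}+\Delta_n+\frac{\beta L_g}2\|x_{n+1}-x_n\|^2\le-\langle p_n-p+e_n,x_{n+1}-u\rangle.\tag{6}$$

*Proof* Put $k:=h+\beta g$. The proximal step means that
$$\xi_n:=\lambda^{-1}(x_n-x_{n+1})-\nabla k(x_n)-p_n-e_n\in\partial f(x_{n+1}).\tag{7}$$
Hence $f(x_{n+1})-f(u)\le\langle\xi_n,x_{n+1}-u\rangle$. By (5),
$$k(x_{n+1})-k(u)\le\langle\nabla k(x_n),x_{n+1}-u\rangle+\frac{L_h+\beta L_g}2\|x_{n+1}-x_n\|^2.$$
Add these two inequalities, add $\langle p,x_{n+1}-u\rangle$ to both sides, and use
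$$2\langle x_n-x_{n+1},x_{n+1}-u\rangle=\|x_n-u\|^2-\|x_{n+1}-u\|^2-\|x_{n+1}-x_n\|^2.\qquad\square$$

**Lemma 2** *For all $u\in\mathcal S$, $p\in\Lambda$ and $n\ge1$, the inequality*
$$\Gamma_{n+1}(u,p)-\Gamma_n(u,p)+\Delta_n\le\frac{\theta_n}nQ_n+\|e_n\|\,\|x_{n+1}-u\|\tag{8}$$
*holds with $\theta_n=1$. Under Assumption 1(II) it holds with $\theta_n=\min\{1,Kg(s_n)^\nu\}$.*

*Proof* For $t>0$ let
$$q_t(y):=t^2\beta\,g(u+y/t).\tag{9}$$
This function is convex and its gradient is $\beta L_g$-Lipschitz, whatever the value of $t$. With $y_n:=n(s_n-u)$ we have
$$Q_n=q_n(y_n),\qquad y_{n+1}=y_n+x_{n+1}-u,\qquad p_n=\nabla q_{n+1}(y_n+x_n-u).$$
Thus (5) gives
$$Q_{n+1}-q_{n+1}(y_n)\le\langle p_n,x_{n+1}-u\rangle+\frac{\beta L_g}2\|x_{n+1}-x_n\|^2.\tag{10}$$

For $t\in[n,n+1]$ put $x(t):=u+y_n/t$. Convexity yields $g(x(t))\le\frac nt g(s_n)$ and $\langle\nabla g(x(t)),x(t)-u\rangle\ge g(x(t))$. Therefore, for either choice of $\theta_n$,
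$$\frac d{dt}q_t(y_n)=t\beta\big[2g(x(t))-\langle\nabla g(x(t)),x(t)-u\rangle\big]\le\theta_nt\beta\,g(x(t))\le\frac{\theta_n}nQ_n.$$
Integration gives $q_{n+1}(y_n)-Q_n\le\theta_nQ_n/n$. Adding this to (6) and (10) proves (8). $\square$

**Lemma 3** *Let Assumption 1 hold, let $p$ be as in its part (I), and let $u\in\mathcal S$. Then:*

(i) *$\Gamma_n(u,p)$ converges and $\sum_n\Delta_n<+\infty$;*

(ii) *the sequences $x_n$, $Q_n$, $n\langle p,s_n-u\rangle$ and $p_n$ are bounded.*

*Proof* There is $M\ge0$ such that $t^{-1}\langle p,x-u\rangle-g(x)\le M/t^2$ for all $x$ and all large $t$. The choice $t=n\beta/3$, $x=s_n$ gives $n\langle p,s_n-u\rangle\le Q_n/3+3M/\beta$. Hence, for large $n$,
$$W_n:=\Gamma_n(u,p)+\frac{3M}\beta+1\ \ge\ 1+\frac1{2\lambda}\|x_n-u\|^2+\frac23Q_n.\tag{11}$$
In particular $\|x_n-u\|\le\sqrt{2\lambda}\,W_n$, and (8) implies
$$\big(1-\sqrt{2\lambda}\,\|e_n\|\big)W_{n+1}\le\Big(1+\frac{3\theta_n}{2n}\Big)W_n .$$

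We use this recursion twice. Since $\theta_n\le1$, it first gives $W_n=O(n^{3/2})$. Then $g(s_n)=O(n^{-1/2})$ by (11), so $\theta_n=O(n^{-\nu/2})$. Now $\sum_n\theta_n/n<+\infty$, and the recursion shows that $W_n$ is bounded.

Consequently $\Gamma_n(u,p)$, $x_n$ and $Q_n$ are bounded, and so is $n\langle p,s_n-u\rangle$. The right-hand side of (8) is summable, which proves (i). Finally, $(n+1)(s_{n+1}-z_n)=x_{n+1}-x_n$, whence
$$\|p_n-(n+1)\beta\nabla g(s_{n+1})\|\le\beta L_g\|x_{n+1}-x_n\|.\tag{12}$$
As $\|(n+1)\beta\nabla g(s_{n+1})\|^2\le2\beta L_gQ_{n+1}$, the sequence $p_n$ is bounded. $\square$

The remaining two lemmas concern penalties of the form (4). The first is Robinson's error bound [19], in a form valid in Hilbert spaces.

**Lemma 4** *Let $\Theta$ be piecewise affine. There are $\eta,\kappa>0$ such that, whenever $\|\Theta(x)\|\le\eta$, the map $\Theta$ has a zero $x'$ which lies in the same piece as $x$ and satisfies $\|x-x'\|\le\kappa\|\Theta(x)\|$.*

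*Proof* It suffices to treat one piece $P$, on which $\Theta(x)=Tx-t$. If $t\notin\operatorname{ran}T$, then $\|\Theta\|$ is bounded away from zero on $P$, and we take $\eta$ below this bound.

Otherwise, let $\bar x$ be the projection of $x\in P$ onto $Z:=T^{-1}(t)$. Since $\operatorname{ran}T$ is closed, $\|x-\bar x\|=O(\|\Theta(x)\|)$. So $\bar x$ violates the inequalities defining $P$ by at most $O(\|\Theta(x)\|)$. On $Z$, these inequalities involve only finitely many coordinates.

If they are inconsistent on $Z$, their maximal violation has a positive minimum on $Z$, and again $\|\Theta\|$ is bounded away from zero on $P$. If they are consistent, Hoffman's bound [9] provides $x'\in Z\cap P$ with $\|\bar x-x'\|=O(\|\Theta(x)\|)$. $\square$

**Lemma 5** *Assumption 2 implies Assumption 1.*

*Proof* Apply Lemma 4 to $\nabla g$ and put $\delta:=\eta^2/(2L_g)$. Let $g(x)\le\delta$. Then $\|\nabla g(x)\|\le\eta$, so some $x'\in C$ lies in the same piece as $x$ and satisfies $\|x-x'\|^2\le2L_g\kappa^2g(x)$. By Remark 1(a), Assumption 1(I) holds.

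Moreover, $\nabla g(x'+t(x-x'))=t\nabla g(x)$ for $t\in[0,1]$. Integration gives $2g(x)=\langle\nabla g(x),x-x'\rangle$. For $u\in\mathcal S$, monotonicity of $\nabla g$ gives
$$\langle t\nabla g(x),x'+t(x-x')-u\rangle\ge0.$$
Dividing by $t$ and letting $t\downarrow0$, we get $\langle\nabla g(x),x'-u\rangle\ge0$. Hence $\langle\nabla g(x),x-u\rangle\ge2g(x)$.

If $g(x)>\delta$, then $\langle\nabla g(x),x-u\rangle\ge g(x)\ge2g(x)-g(x)^2/\delta$. So Assumption 1(II) holds with $K=1/\delta$ and $\nu=1$. Part (III) is clear. $\square$

## 3 Convergence of the Iterates and of the Objective Function Values

The first theorem obtains the conclusions of [6] with a constant step size, and adds rates.

**Theorem 1** *Under Assumption 1, the sequences generated by Algorithm 1 have the following properties:*

(i) *$x_n$ and $s_n$ converge weakly to the same point of $\mathcal S$;*

(ii) *$F(x_n)\to F_*$ and $\sum_ng(x_n)<+\infty$;*

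(iii) *$|F(s_n)-F_*|=O(1/n)$ and $g(s_n)=O(1/n^2)$.*

*Proof* Let $p$ be as in Assumption 1(I), let $u\in\mathcal S$, and put $a_n:=\langle p,x_n-u\rangle$.

(ii) By Lemma 3, the partial sums $\sum_{k=1}^na_k=n\langle p,s_n-u\rangle$ are bounded in absolute value by some $M'$, and $a_{n+1}-a_n\to0$. For fixed $j$ it follows that $ja_n-\sum_{k=n+1}^{n+j}a_k\to0$, so $\limsup_n|a_n|\le2M'/j$. As $j$ is arbitrary, $a_n\to0$. Since $\sum_n\Delta_n<+\infty$, we obtain $\sum_ng(x_n)<+\infty$ and
$$F(x_n)-F_*=G_p(x_n)-a_n\to0.$$

(i) The sequence $x_n$ is bounded. By (ii) and weak lower semicontinuity, its weak sequential cluster points lie in $\mathcal S$. We conclude by Opial's argument, in the form used in [13]. If $u,u'$ are two such points, then
$$\|x_n-u\|^2-\|x_n-u'\|^2=2\lambda\big(\Gamma_n(u,p)-\Gamma_n(u',p)\big)$$
converges. Hence $\langle x_n,u-u'\rangle$ converges, which forces $u=u'$. The averages $s_n$ have the same weak limit.

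(iii) The estimate for $g(s_n)$ is the boundedness of $Q_n$. By convexity,
$$0\le G_p(s_n)\le\frac1n\sum_{k=1}^nG_p(x_k)=O(1/n).$$
It remains to use $F(s_n)-F_*=G_p(s_n)-\langle p,s_n-u\rangle$. $\square$

## 4 Linear Convergence

We now come to the main result.

**Theorem 2** *Under Assumption 2, there are $x^*\in\mathcal S$, $p^*\in\Lambda$, $y^*\in\mathcal H$ and $\rho\in(0,1)$ such that the sequences generated by Algorithm 1 satisfy*
$$\|x_n-x^*\|+|F(x_n)-F_*|+\|p_n-p^*\|+\|n(s_n-x^*)-y^*\|=O(\rho^n).$$

*Proof* By Lemma 5 and Theorem 1, the sequences $x_n$, $s_n$ and $z_n$ converge weakly to some $x^*\in\mathcal S$. Since $A$ has finite rank, their images under $A$ converge to $Ax^*$ in norm. Put
$$v_n:=x_n-x^*,\qquad y_n:=n(s_n-x^*).$$

*Step 1: the recursion becomes autonomous.* Cover $\mathbb R^m$ by finitely many polyhedra $P_i$ on which $\nabla\ell$ is affine. Let $T_i$ be the corresponding linear parts of $\nabla g$. Choose $r>0$ such that every $P_i$ meeting the open ball of radius $r$ about $Ax^*$ contains $Ax^*$.

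If $\|Av\|<r$, there is an $i$ with $\nabla g(x^*+tv)=tT_iv$ for all $t\in[0,1]$. Hence $g(x^*+tv)=t^2g(x^*+v)$ for these $t$. It follows that
$$q(y):=t^2\beta\,g(x^*+y/t)$$
does not depend on $t$ as long as $t>\|Ay\|/r$.

The function $q$ so defined is convex and positively homogeneous of degree two, and its gradient is $\beta L_g$-Lipschitz. If $Ax^*\in P_i$ and $Ay$ lies in the polyhedral cone generated by $P_i-Ax^*$, then $\nabla q(y)=\beta T_iy$. Thus $\nabla q$ is piecewise affine, and its linear parts are finite-rank perturbations of $\beta B^*B$.

For $u\in C$, the function $q$ vanishes on the ray generated by $u-x^*$. So $0\ge q(y)+\langle\nabla q(y),t(u-x^*)-y\rangle$ for all $t>0$, and therefore
$$\langle\nabla q(y),u-x^*\rangle\le0\qquad\forall y\in\mathcal H,\ u\in C.\tag{13}$$

For all large $n$ we have
$$p_n=\nabla q(y_n+v_n),\quad y_{n+1}=y_n+v_{n+1},\quad Q_n=q(y_n),\quad\beta\nabla g(x_n)=\nabla q(v_n).\tag{14}$$
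From now on $n$ is large, and the constants in $O(\cdot)$ do not depend on $n$.

*Step 2: a stronger descent inequality.* Define $\varepsilon_n\ge0$ by
$$\varepsilon_n^2:=\beta g(x_{n+1})+c\|x_{n+1}-x_n\|^2+\frac1{2\beta L_g}\|p_n-\nabla q(y_n)\|^2.$$
By (5) and (14),
$$Q_{n+1}-Q_n\le\langle p_n,v_{n+1}\rangle+\frac{\beta L_g}2\|x_{n+1}-x_n\|^2-\frac1{2\beta L_g}\|p_n-\nabla q(y_n)\|^2.$$
For $u\in\mathcal S$, (13) gives $\langle p_n,v_{n+1}\rangle\le\langle p_n,x_{n+1}-u\rangle$. Adding (6), we obtain
$$\Gamma_{n+1}(u,p)+\varepsilon_n^2\le\Gamma_n(u,p)+\|e_n\|\,\|x_{n+1}-u\|\qquad\forall(u,p)\in\mathcal S\times\Lambda.\tag{15}$$
In particular, $\varepsilon_n\to0$ by Lemma 3.

Since $\langle p,u-x^*\rangle=0$, we have $\Gamma_n(u,p)=\frac1{2\lambda}\|x_n-u\|^2+q(y_n)-\langle p,y_n\rangle$. Set
$$V_n:=\frac1{2\lambda}\operatorname{dist}^2(x_n,\mathcal S)+\inf_{p\in\Lambda}\big\{q(y_n)+q^*(p)-\langle p,y_n\rangle\big\}.$$
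This quantity is nonnegative by the Fenchel–Young inequality, and Step 3 will show that it is finite. Take $u=P_{\mathcal S}x_n$ in (15), add $q^*(p)$, and pass to the infimum over $p$. As $x_n$ is bounded, this yields
$$V_{n+1}+\varepsilon_n^2\le V_n+O(\|e_n\|).\tag{16}$$

*Step 3: the residual controls $V_n$.* Consider the map
$$\Theta_1(v,y):=\big(\nabla q(v),\ \nabla q(y+v)-\nabla q(y)\big).$$
It is piecewise affine, because its linear parts are finite-rank perturbations of $(v,y)\mapsto\beta(B^*Bv,B^*Bv)$. We have
$$\|\nabla g(x_n)\|\le\sqrt{2L_g\,g(x_{n+1})}+L_g\|x_{n+1}-x_n\|=O(\varepsilon_n),$$
so (14) gives $\|\Theta_1(v_n,y_n)\|=O(\varepsilon_n)$. Lemma 4 provides $v_n',y_n'$ such that
$$\|v_n'-v_n\|+\|y_n'-y_n\|=O(\varepsilon_n),\qquad\nabla q(v_n')=0,\qquad w_n:=\nabla q(y_n'+v_n')=\nabla q(y_n').$$

We claim that $w_n\in N_C(x^*+v_n')$. For large $n$ we have $\|Av_n'\|<r$, so $\nabla g(x^*+v_n')=0$ and $x^*+v_n'\in C$. The difference $q(y_n'+v_n')-q(y_n')$ can be computed in two ways. Since the gradients at the two points coincide, it equals $\langle w_n,v_n'\rangle$ by convexity. By Euler's identity $2q(y)=\langle\nabla q(y),y\rangle$, it equals $\frac12\langle w_n,v_n'\rangle$. Hence $\langle w_n,v_n'\rangle=0$, and the claim follows from (13). Note also that $\|w_n-p_n\|=O(\varepsilon_n)$.

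Next put $w_n':=-\xi_n-\nabla h(x_{n+1})$ and $\bar\varepsilon_n:=\varepsilon_n+\|e_n\|$. By (7),
$$-w_n'\in\partial F(x_{n+1}),\qquad\|w_n'-p_n\|=O(\bar\varepsilon_n).$$
The pairs $(x^*+v_n',w_n)$ and $(x_{n+1},w_n')$ are bounded by Lemma 3, and they differ by $O(\bar\varepsilon_n)$. Assumption 2(III), together with $\|w_n-\nabla q(y_n)\|=O(\varepsilon_n)$, now gives
$$\operatorname{dist}(x_n,\mathcal S)+\operatorname{dist}(\nabla q(y_n),\Lambda)=O(\bar\varepsilon_n).\tag{17}$$

By Assumption 2(II), the projection $P_\Lambda$ is piecewise affine with linear parts of finite rank. Hence $\Theta_2:=(\mathrm{Id}-P_\Lambda)\circ\nabla q$ is piecewise affine. By (17) and Lemma 4, there is $\bar y_n$ with $\bar p_n:=\nabla q(\bar y_n)\in\Lambda$ and $\|\bar y_n-y_n\|=O(\bar\varepsilon_n)$. Then
$$q(y_n)+q^*(\bar p_n)-\langle\bar p_n,y_n\rangle=q(y_n)-q(\bar y_n)-\langle\bar p_n,y_n-\bar y_n\rangle\le\frac{\beta L_g}2\|y_n-\bar y_n\|^2.$$
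Combining this with (17), we find $\kappa>1$ such that
$$V_n\le\kappa\big(\varepsilon_n^2+\|e_n\|^2\big).\tag{18}$$

*Step 4: conclusion.* By (16) and (18),
$$V_{n+1}\le(1-1/\kappa)V_n+O(\|e_n\|).$$
So $V_n\to0$ linearly. By (16), the same is true of $\varepsilon_n$, and hence of $\|x_{n+1}-x_n\|$. Thus $x_n$ converges linearly in norm, necessarily to $x^*$.

Since $y_{n+1}-y_n=v_{n+1}$, the sequence $y_n$ converges linearly to some $y^*$. By (14), $p_n$ converges linearly to $p^*:=\nabla q(y^*)$, which belongs to $\Lambda$ by (17). Finally,
$$-\langle p^*,v_{n+1}\rangle\le F(x_{n+1})-F_*\le-\langle w_n',v_{n+1}\rangle,$$
and $w_n'$ is bounded. $\square$

If $0\notin\Lambda$, then $y^*\neq0$. In that case $s_n=x^*+y^*/n+O(\rho^n)$ has the usual error of a penalty method, of the order of the inverse penalty parameter. The extrapolation $x_n=ns_n-(n-1)s_{n-1}$ cancels the term $y^*/n$ exactly.

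The next result gives two settings in which parts (II) and (III) of Assumption 2 hold automatically. We call a function on $\mathbb R^d$ *of Luo–Tseng type* if it has the form $\phi\circ E$, where $E$ is a matrix and $\phi$ has a Lipschitz gradient and is strongly convex on bounded sets. The zero function and the logistic loss are examples.

**Corollary 1** *Let $g$ have the form (4), and let $e_n\to0$ linearly. The conclusion of Theorem 2 holds in each of the following cases:*

(a) *$f=0$ and $h$ is strongly convex;*

(b) *$\mathcal H=\mathbb R^d$, $f$ is PLQ, and $h=h_0+\phi\circ E$, where $h_0$ is convex, differentiable and PLQ, and $\phi\circ E$ is of Luo–Tseng type.*

*Proof* In case (a), $\Lambda$ is a singleton; put $\phi:=h$ and $E:=\mathrm{Id}$. In case (b), both $F_0:=f+h_0$ and the indicator function of $C$ are convex and PLQ, so $\Lambda$ is a nonempty polyhedron. In both cases $\bar t:=Eu$ is the same for all $u\in\mathcal S$, because $\phi$ is strictly convex.

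It remains to verify Assumption 2(III). Let $x,w,x',w',\varepsilon$ be as in that assumption, with $\varepsilon\le1$. Put $u:=P_{\mathcal S}x$, $p:=P_\Lambda w$ and $\zeta:=\|x-u\|+\|w-p\|$. Then $\zeta$ is bounded in terms of $R$. By monotonicity, there is $\mu=\mu(R)>0$ with
$$\begin{aligned}\mu\|Ex'-\bar t\|^2&\le\langle p-w',x'-u\rangle+\langle w-p,x-u\rangle\\&=\langle p-w',x'-x\rangle+\langle w-w',x-u\rangle\le\varepsilon\zeta+\varepsilon^2.\end{aligned}\tag{19}$$
It suffices to prove that, for small $\varepsilon$,
$$\zeta=O(\varepsilon+\|Ex'-\bar t\|).\tag{20}$$
Indeed, (19) and (20) give $\zeta=O(\varepsilon+\sqrt{\varepsilon\zeta})$, and hence $\zeta=O(\varepsilon)$.

In case (a), (20) follows from $w'=-\nabla h(x')$ and $p=-\nabla h(u)$. In case (b), consider the piecewise affine map
$$\Theta(x,w):=\Big(x-P_C(x+w),\ \ x-\operatorname{prox}_{F_0}\big(x-w-E^*\nabla\phi(\bar t)\big),\ \ Ex-\bar t\Big),$$
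whose zero set is $\mathcal S\times\Lambda$. We have $x=P_C(x+w)$ and $x'=\operatorname{prox}_{F_0}(x'-w'-E^*\nabla\phi(Ex'))$. Therefore $\|\Theta(x,w)\|=O(\varepsilon+\|Ex'-\bar t\|)$. By (19), this bound tends to zero with $\varepsilon$, so Lemma 4 gives (20). $\square$

Allowing errors lets us treat nonsmooth lower-level problems, such as the lasso or $\ell^1$-constrained logistic regression. The proximal maps of the two levels are evaluated separately.

**Corollary 2** *Let $f,h$ be as in Corollary 1(b), and let $\Psi=f_0+k$ with $k=g_0+\psi\circ J$. Assume that $f_0$ and $g_0$ are proper, convex and PLQ, that $g_0$ is differentiable, and that $\psi\circ J$ is of Luo–Tseng type. Suppose that $f+h$ attains a finite minimum over $\arg\min\Psi$. Let $L_k$ and $L_{g_0}$ be Lipschitz constants of $\nabla k$ and $\nabla g_0$. For $u_0\in\mathbb R^d$ and $0<\tau<1/L_k$, define*
$$u_{n+1}:=\operatorname{prox}_{\tau f_0}(u_n-\tau\nabla k(u_n)),$$
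$$T(x,a):=\nabla g_0(x)-\nabla g_0(a)+J^*J(x-a)+x-\operatorname{prox}_{f_0}(x-\nabla k(a)).$$
*Run Algorithm 1 with $e_n=0$ and $L_g:=L_{g_0}+\|J\|^2+1$, replacing $\nabla g$ at step $n$ by $T(\cdot,u_n)$. Then $x_n$ converges linearly to a minimizer of $f+h$ over $\arg\min\Psi$.*

*Proof* The sequence $u_n$ converges linearly to some $\bar u\in\arg\min\Psi$. This classical fact (cf. [12]) is also Corollary 1(b) with the zero penalty.

We describe $\arg\min\Psi$ by means of $\bar u$, as in [14]. The function $\Psi$ is the sum of
$$g_0-\langle\nabla g_0(\bar u),\cdot\rangle,\qquad\psi\circ J-\langle J^*\nabla\psi(J\bar u),\cdot\rangle,\qquad f_0+\langle\nabla k(\bar u),\cdot\rangle,$$
and $\bar u$ minimizes each of these functions. Replace the second by $\frac12\|J(\cdot-\bar u)\|^2$ and the third by its Moreau envelope. This does not change their sets of minimizers.

The new sum $g$ is therefore a convex differentiable PLQ function with $\arg\min g=\arg\min\Psi$. Its gradient is $T(\cdot,\bar u)$, which is $L_g$-Lipschitz. Since $T(x,\cdot)$ is Lipschitz uniformly in $x$, the method is Algorithm 1 for $g$ with errors of size $O(n\|u_n-\bar u\|)$. These converge linearly to zero, so Corollary 1(b) applies. $\square$

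## 5 Discussion of the Hypotheses

We first compare Theorem 2 with the behavior of (2), and then examine the assumptions on $g$.

*Remark 2* Let $x_n$ be generated by (2), with $\lambda_n$ and $\lambda_n\beta_n$ bounded and $\sum_n\lambda_n=+\infty$. Suppose that $\sum_n\|x_n-u\|<+\infty$ for some $u\in\mathcal S$. Since $\nabla g(u)=0$, the optimality condition of the proximal step yields $\zeta_n\in\partial F(x_{n+1})$ with $\sum_n\lambda_n\|\zeta_n\|<+\infty$. Then $\liminf_n\|\zeta_n\|=0$, so $0\in\partial F(u)$. With such parameters, (2) can thus converge linearly to a solution of (1) only if that solution is an unconstrained minimizer of $F$.

*Example 1* Assumption 1(II) cannot be omitted from Theorem 1(i), even under global quadratic growth. On $\mathbb R^2$ define
$$\tilde g(a,b):=\frac{b^2}{2(2-e^{-a})}\quad\text{for }a\ge0,\qquad\tilde g(a,b):=+\infty\quad\text{for }a<0.$$
This function is convex because its denominator is positive and concave. Let $g$ be its Moreau envelope. Then $C=[0,\infty)\times\{0\}$ and $g\ge\frac16\operatorname{dist}^2(\cdot,C)$. Take $f=0$, $h(a,b)=-b$ and $e_n=0$, so that parts (I) and (III) of Assumption 1 hold.

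Writing $(a',b')=\operatorname{prox}_{\tilde g}(z)$ and using $\nabla g(z)\in\partial\tilde g(a',b')$, we find
$$-\partial_ag(z)\ge\tfrac12e^{-a'}\big(\partial_bg(z)\big)^2.\tag{21}$$
Suppose that $x_n$ converges. Then $z_n$ has the same limit, and
$$p_n=\lambda^{-1}(x_n-x_{n+1})+(0,1)-\beta\nabla g(x_n)$$
is bounded. Hence $\nabla g$ vanishes at the limit, and $p_n\to(0,1)$. By (21), for large $n$ the first coordinate of $x_{n+1}-x_n$ is at least a fixed positive multiple of $1/n$. This contradicts convergence, so $x_n$ diverges for every starting point.

The function values are more robust than the iterates.

**Proposition 1** *Let $f$ be Lipschitz continuous, $e_n=0$, and $g\ge\frac\mu2\operatorname{dist}^2(\cdot,C)$ with $\mu>0$. Then, without Assumption 1(II),*
$$|F(s_n)-F_*|=O(\ln n/n),\qquad g(s_n)=O(\ln n/n^2).$$

*Proof* As $f$ is continuous, there is $p\in\Lambda$, and (11) holds by Remark 1(a). Convexity and quadratic growth give $g\le\frac2\mu\|\nabla g\|^2$.

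The subgradients of $f$ are bounded, and $\|\nabla h(x)-\nabla h(u)\|^2\le2L_hG_p(x)$ for $u\in\mathcal S$. So (7) gives $\|p_n\|^2=O(1+\Delta_n)$. By (12), it follows that $Q_{n+1}\le\kappa(1+\Delta_n)$ for some $\kappa\ge1$.

Summing (8) with $\theta_n=1$ over $2\kappa\le n\le N$ now yields
$$\Gamma_{N+1}(u,p)+\frac12\sum_{n\le N}\Delta_n\le O(\ln N).$$
By (11), the quantities $Q_N$, $\sum_{n=1}^NG_p(x_n)$ and $N|\langle p,s_N-u\rangle|$ are all $O(\ln N)$. We conclude as in Theorem 1(iii). $\square$

*Example 2* If countably many pieces are allowed, no method that moves in the span of the computed gradients can guarantee linear convergence. This remains so when $g$ has quadratic growth, $\sqrt g$ is convex, $f=0$ and $\nabla^2h=\mathrm{Id}$. The construction uses the classical chain argument [16].

Let $\mathcal H=\ell^2\times\ell^2$, with elements $(\xi,\tau)$. Put
$$(D\xi)_i:=\xi_{i+1}-\frac{i^2}{(i+1)^2}\,\xi_i,\qquad\omega_i:=\sum_{j>i}j^{-4},\qquad m_i:=(i+1)^2\omega_i,$$
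so that $m=(m_i)_{i\ge1}\in\ell^2$. Define
$$g(\xi,\tau):=\frac12\sum_{i\ge1}\Big(\big[(D\xi)_i-\tau_i\big]_+^2+\big[-(D\xi)_i-\tau_i\big]_+^2\Big),$$
$$h(\xi,\tau):=\frac12\|\xi-(\omega_0,0,0,\dots)\|^2+\frac12\|\tau+m\|^2.$$
The set $C$ is given by $|(D\xi)_i|\le\tau_i$ for all $i$. Raising the $\tau_i$ until these inequalities hold shows that $\operatorname{dist}^2(\cdot,C)\le2g$.

For $\xi_i^*:=i^{-2}$, direct computation gives $D\xi^*=0$ and $\nabla h(\xi^*,0)=(D^*m,m)$. Since $\langle m,D\xi+\tau\rangle\ge0$ on $C$, the point $(\xi^*,0)$ is the solution of (1).

If $\xi$ is supported on the first $N$ coordinates, then, for every $\tau$, the $\xi$-components of $\nabla g(\xi,\tau)$ and $\nabla h(\xi,\tau)$ are supported on the first $N+1$ coordinates. Consider a method which starts at $0$ and keeps all its points in the span of the gradients computed so far. After $N$ gradient evaluations, its distance to the solution is at least
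$$\sqrt{\omega_N}\ge3^{-1/2}(N+1)^{-3/2}.$$

## 6 Conclusions

With suitably placed inertial terms, proximal-gradient penalization admits a constant step size. It converges weakly under Assumption 1, although the Attouch–Czarnecki series diverges for every nonzero multiplier. For piecewise linear-quadratic penalties it converges linearly, given an error bound and a polyhedral multiplier set, and Corollary 1 gives broad settings in which these two hypotheses are automatic.

The constants in the linear rate are not explicit, and may depend on the data, the parameters and the starting point. For penalties outside the class (4), including those with curved sets of minimizers, we have proved only sublinear rates for Algorithm 1.
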